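\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corro}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\shl{\mathcal L}
\def\shs{\mathcal S}
\def\shv{\mathcal V}
\def\bu{\mathbf u}
\def\bk{\mathbf k}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}

\title{Uniqueness and non-uniqueness for the time reversal\\ of perturbed Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

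\begin{abstract}
Fully backward Monte-Carlo schemes simulate a diffusion from its terminal law. We study when that law determines the diffusion $dX=(aX+c+\sigma F(t,X))dt+\sigma dW$, where $a,c,\sigma$ are constant. Let $\sigma$ have rank at least two, and let $B$ be positive, non-decreasing and of at most linear growth. The terminal law determines the initial law for every Borel $F$ with $|F(t,x)|\le B(|x|)$ if and only if the range of $\sigma$ is invariant under $a$ and $\int_1^\infty dr/(rB(r)^2)=\infty$. For Brownian motion with drift in dimension at least two, the critical growth is thus $\sqrt{\log|x|}$. For the kinetic Fokker--Planck equation, backward uniqueness fails for some arbitrarily small smooth forces depending on time, position and velocity. In these two settings, the counterexamples give time-reversal McKean SDEs with infinitely many solutions.
\end{abstract}

\medskip\noindent{\bf 2020 AMS-classification}: 60H10; 60J60; 35Q84; 35A02; 35H10; 93E20.

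\section{Introduction}

Regression Monte-Carlo methods for stochastic control compute the value function backward in time, on a grid which is usually simulated forward and stored. In \cite{IOR}, Izydorczyk, Oudjane and Russo generate the grid backward as well, by fixing a terminal law and simulating the time reversal of a diffusion. Their drift is affine and their terminal law is Gaussian, so that the marginals are given by two ODEs. They explain in \cite[Section 5]{IOR} that the affine drift is a substitute: ideally the grid should follow the optimally controlled dynamics. Before a non-affine drift can be used, one has to know whether the terminal law still determines the process to be simulated. That is the question addressed here.

We consider diffusions of the form
\begin{equation}\label{SDE}
dX_t=b(t,X_t)dt+\sigma dW_t,\qquad b(t,x)=ax+c+\sigma F(t,x),
\end{equation}
where $\sigma$ is a constant, possibly rectangular, matrix. The term $\sigma F$ is the gap between the true drift and the affine one. If $X_T$ has law $\nu$, the marginal laws solve the Fokker--Planck equation with terminal condition
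\begin{equation}\label{FP}
\partial_t\bu=\tfrac12\Tr(\sigma\sigma^\top\nabla^2\bu)-\dv(b\,\bu),\qquad \bu(T)=\nu .
\end{equation}
Under suitable conditions the reversed process $\xi=X_{T-\cdot}$ solves the McKean SDE
\begin{equation}\label{MK}
\begin{cases}
\displaystyle \xi_t=\xi_0+\int_0^t\Big(\sigma\sigma^\top\frac{\nabla \rho_r}{\rho_r}(\xi_r)-b(T-r,\xi_r)\Big)dr+\sigma\beta_t,\quad t\in[0,T[,\\[2mm]
\xi_0\sim\nu,\qquad \rho_t\ \text{is the density of }\xi_t\ \text{for } t\in\,]0,T[,
\end{cases}
\end{equation}
where $\beta$ is a Brownian motion. These two problems were studied in \cite{IORT}, which gives sufficient conditions for uniqueness and covers in particular the Ornstein--Uhlenbeck case.

Uniqueness for \eqref{FP} is a question of backward uniqueness. The classical theory, see \cite{LM,BT,Ghi} and \cite{WuZ} for the whole space, rests on two hypotheses which control problems need not satisfy.
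\begin{enumerate}
\item The lower order terms are dominated by the diffusion, uniformly in space. A closed loop drift, however, is in general only Borel with linear growth, see \cite[Section 4]{IOR}.
\item The noise is non-degenerate. This excludes the Langevin equation, where noise and control act on the velocity alone.
\end{enumerate}
For Kolmogorov operators, Wang and Zhang \cite{WZ} obtained backward uniqueness results through a Littlewood--Paley decomposition in the degenerate variable. They point to the loss of derivatives in that variable as the main difficulty. The classical counterexamples, which originate in the work of Pli\'s \cite{Plis} and Miller \cite{Miller}, exploit an irregular principal part. Del Santo and Prizzi \cite{DSP} found the sharp condition on its modulus of continuity in time. With the Laplacian as principal part, Rowan \cite{Rowan} built a bounded drift on the torus and a solution with doubly exponential decay; for a bounded drift, extinction in finite time is impossible.

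Our main result, Theorem \ref{main}, concerns a constant principal part. It involves a positive non-decreasing function $B$ of at most linear growth, and the two conditions
\begin{gather}
a(\Ran\sigma)\subset\Ran\sigma,\label{I}\\
\int_1^\infty\frac{dr}{rB(r)^2}=\infty .\label{O}
\end{gather}
When $\sigma$ has rank at least two, the terminal law determines the initial one for every Borel $F$ with $|F(t,x)|\le B(|x|)$ if and only if both conditions hold. With Brownian noise in dimension at least two, drifts bounded by $\log^\gamma(2+|x|)$ therefore preserve backward uniqueness exactly when $\gamma\le1/2$. The forward problem, in contrast, is well-posed up to linear growth. When \eqref{I} fails, whatever the rank of $\sigma$, the counterexamples are dense in a natural space of smooth bounded functions $F$.

The positive part is proved in Section \ref{SUniq} by the Dirichlet quotient method of \cite{BT,Ghi}; see \cite{Kuk} for another use of that method with a logarithmic loss. The counterexamples are built from waves which replace one another, as in \cite{Plis,Hor,Mesh,Rowan}. Here the difference of two laws is real and changes sign, and a finite drift produces no flux on its zero set. So the error of an approximate solution cannot simply be absorbed into the drift. Section \ref{SStab} removes this obstacle by a linear feedback acting only away from the zero set. Section \ref{SEx} applies it to two approximate solutions. The first one is modelled, on a growing ball, on the heat kernel with complex centre of \cite{RW}. The second one uses the transient unmixing which is responsible for plasma echoes, see \cite{MV}. Section \ref{SControl} gives the consequences for \eqref{MK} and for the control problems of \cite{IOR}.

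\section{Notations}

We fix $T>0$ and integers $d\ge p\ge1$. The Euclidean scalar product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, the canonical basis is $(e_j)$, and $\langle x\rangle:=(1+|x|^2)^{1/2}$. The range of a matrix is denoted by $\Ran$. The operators $\nabla$ and $\dv$ act on the space variable. Scalar differential operators act on vectors componentwise, and $(\nabla b)U:=\sum_jU_j\partial_jb$. The space $C_b^\infty$ consists of the smooth functions which are bounded together with all their derivatives. A function on $[0,T[\times\R^d$ is called \emph{regular} if it belongs to $C_b^\infty([0,T']\times\R^d)$ for every $T'<T$. The letter $C$ denotes constants which may change from line to line.

\section{The terminal value problem}

\subsection{Around the affine drift}

The following hypotheses are in force throughout.

\begin{ass}\label{ass1}
The matrices $a\in\R^{d\times d}$, $\sigma\in\R^{d\times p}$ and the vector $c\in\R^d$ are constant, and $\sigma$ has rank $p$.
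\end{ass}

\begin{ass}\label{ass2}
$B:[0,\infty[\to\,]0,\infty[$ is non-decreasing and $B(r)\le C(1+r)$.
\end{ass}

Let $F:[0,T]\times\R^d\to\R^p$ be Borel with linear growth, uniformly in time. By Girsanov's theorem and Bene\v s' criterion, \eqref{SDE} has a weak solution, unique in law, for each initial law $\mu$; see \cite[Sections 3.5 and 5.3]{KS}. We denote by $\bu^F_\mu(t)$ the law of $X_t$.

\begin{defi}
$F$ has the \emph{backward uniqueness property} if $\mu\mapsto\bu^F_\mu(T)$ is injective on probability measures. $F$ \emph{merges} two laws $\mu^+,\mu^-$ if $\bu^F_{\mu^+}(t)\neq\bu^F_{\mu^-}(t)$ for all $t<T$ and $\bu^F_{\mu^+}(T)=\bu^F_{\mu^-}(T)$.
\end{defi}

The affine drift can be removed. Let $m'=am+c$, $m(0)=0$, and $Y_t:=e^{-ta}(X_t-m(t))$. Then
\begin{equation}\label{frame}
dY_t=S(t)\big(\widetilde F(t,Y_t)dt+dW_t\big),\qquad S(t):=e^{-ta}\sigma,\qquad \widetilde F(t,y):=F(t,m(t)+e^{ta}y).
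\end{equation}
We set $\Sigma:=SS^\top$. Let $\shs$ be the Fr\'echet space of those $F$ for which $\widetilde F\in C_b^\infty([0,T]\times\R^d)$. Its elements are smooth on $[0,T]\times\R^d$. Convergence in $\shs$ implies uniform convergence of $F$ and of all its space derivatives.

We also set $\shv:=\sum_{j<d}a^j\Ran\sigma$. This space is invariant under $a$ and contains the range of every $S(t)$. The equality $\shv=\R^d$ is Kalman's condition, and \eqref{I} means that $\shv=\Ran\sigma$.

\subsection{The main result}

\begin{thm}\label{main}
Let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{enumerate}
\item If \eqref{I} and \eqref{O} hold, then every Borel $F$ with $|F(t,x)|\le B(|x|)$ has the backward uniqueness property.
\item If \eqref{I} holds, $p\ge2$ and \eqref{O} fails, then some Borel $F$ with $|F(t,x)|\le B(|x|)$, smooth on $[0,T[\times\R^d$, merges two laws.
\item If \eqref{I} fails, then the functions $F\in\shs$ which merge two laws are dense in $\shs$.
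\end{enumerate}
In items 2 and 3 the two initial laws can be taken on $\shv$, with densities of the form $e^{-\eps\langle x\rangle}g(x)$, where $\eps>0$, $g\in C_b^\infty(\shv)$ and $\inf g>0$.
\end{thm}

Applying item 3 near $F=0$, we obtain for $p\ge2$ the equivalence announced in the introduction.

\begin{rem}
\begin{enumerate}
\item Condition \eqref{I} fails for the Langevin system, with or without linear friction. So, in every dimension, there are smooth forces $F(t,x,v)$, arbitrarily small with any given number of derivatives in $(x,v)$, for which
\[
\partial_tf+\langle v,\nabla_xf\rangle+\dv_v(Ff)=\tfrac12\Delta_vf
\]
has two distinct smooth probability solutions which coincide at time $T$.
\item The case where \eqref{I} holds, $p=1$ and \eqref{O} fails is not settled here. We do not treat forces which depend on the position only, or which are independent of time. The common terminal law in items 2 and 3 is produced by the construction and is not prescribed.
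\end{enumerate}
\end{rem}

\section{Uniqueness under slow growth}\label{SUniq}

\begin{prop}\label{uniq}
Let $\Sigma$ be a Lipschitz function on $[0,T]$ with values in the positive definite $p\times p$ matrices. Let $b$ be Borel with $|b(t,y)|\le B(|y|)$, and suppose \eqref{O}. Two weakly continuous probability-valued solutions on $[0,T]\times\R^p$ of
\begin{equation}\label{FPp}
\partial_t\bu=\tfrac12\Tr(\Sigma(t)\nabla^2\bu)-\dv(b\,\bu)
\end{equation}
which coincide at time $T$ coincide on $[0,T]$.
\end{prop}

\begin{proof}
Let $u$ be their difference and fix $t_0\in\,]0,T[$. By weak continuity it is enough to show that $u(t_0)=0$.
\begin{enumerate}
\item By Lemma \ref{L2} in the Appendix, $e^{-\langle\cdot\rangle/2}u(t)$ is bounded in $L^2$ for $t\in[t_0,T]$. Set $v:=e^{-\langle\cdot\rangle}u$ and $A(t):=1-\frac12\Tr(\Sigma(t)\nabla^2)$. Then
\[
\partial_tv+Av=f,\qquad f=f_0+\dv f_1,\qquad |f_0|+|f_1|\le CB(|y|)|v| .
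\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $H^{-1}(\R^p)$. On that space the Fourier multiplier $A(t)$ is self-adjoint. Moreover $(Av,v)$ is comparable to $\|v\|_{L^2}^2$, and $|(A'v,v)|\le C(Av,v)$. Separating $|y|\le r$ from $|y|>r$ and using the linear growth of $B$, we get
\begin{equation}\label{tail}
\|f\|^2\le CB(r)^2(Av,v)+Ce^{-r/2},\qquad r>0 .
\end{equation}
In particular $f$ is bounded in $H^{-1}$. Since $v(t_0)\in L^2$, solving the equation in Fourier variables shows that $\partial_tv$ and $Av$ belong to $L^2(t_0,T;H^{-1})$. Hence $\|v\|^2$ and $(Av,v)$ are absolutely continuous.

\item Suppose that $v(t_0)\ne0$, and let $t_1\le T$ be the first zero of $v$ after $t_0$. On $[t_0,t_1[$ we set
\[
L:=\log\frac{C_1}{\|v\|^2},\qquad N:=\frac{(Av,v)}{\|v\|^2},
\]
with $C_1$ so large that $L\ge1$. Taking $r=2L$ in \eqref{tail} gives $\|f\|^2\le\Gamma(L)(Av,v)$, where $\Gamma(s):=CB(2s)^2$. We have
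\[
L'=2N-\frac{2(f,v)}{\|v\|^2},\qquad
N'=\frac{(A'v,v)+2(Av-Nv,f)-2\|Av-Nv\|^2}{\|v\|^2}.
\]
After enlarging the constant in $\Gamma$, we obtain $\Gamma\ge1$ and
\begin{equation}\label{ODEs}
N-\Gamma(L)\le L'\le 3N+\Gamma(L),\qquad N'\le\Gamma(L)N .
\end{equation}

\item Let $L^*(t):=\max_{[t_0,t]}L$ and $\Gamma^*:=\Gamma(L^*)$. By \eqref{ODEs}, $\int_{t_0}^tN\le L^*(t)+T\Gamma^*(t)$, and therefore $N\le N(t_0)+\Gamma^*(L^*+T\Gamma^*)$. It follows that
\begin{equation}\label{Lstar}
(L^*)'\le C\,\Gamma(L^*)\big(L^*+\Gamma(L^*)\big)\quad\text{a.e.}
\end{equation}
By \eqref{O}, $\int_1^\infty ds/(s\Gamma(s))=\infty$. The set $\{\Gamma(s)>s\}$ contributes at most $1$ to this integral, so $\int_1^\infty ds/[\Gamma(s)(s+\Gamma(s))]=\infty$ as well. Then \eqref{Lstar} shows that $L$ is bounded on $[t_0,t_1[$. This contradicts $v(t_1)=0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of item 1 of Theorem \ref{main}]
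Decompose $Y=Y'+Y''$ along $\Ran\sigma$ and its orthogonal complement. By \eqref{I} and \eqref{frame}, $Y''$ is constant in time. If two solutions have the same terminal law, then $Y''$ has the same law for both. The conditional laws of $Y'_T$ given $Y''=y''$ then agree for almost every $y''$. The conditional marginals solve \eqref{FPp} on $\Ran\sigma\simeq\R^p$, with a drift bounded by $CB(C+C|y'|)$, where $C$ depends on $y''$. This bound again satisfies Assumption \ref{ass2} and \eqref{O}. By Proposition \ref{uniq} the conditional initial laws agree.
\end{proof}

\begin{rem}\label{timedep}
The same proof applies when $a,c$ are bounded Borel functions of time and $\sigma$ is square, invertible and Lipschitz in time. One replaces $e^{ta}$ by the fundamental matrix of $a$, which is Lipschitz.
\end{rem}

\section{From approximate solutions to exact ones}\label{SStab}

In this section and the next, we work with \eqref{frame} and omit the tildes. We may suppose that $\shv=\R^d$. Indeed, a solution started in $\shv$ stays there, and a perturbation of $F$ built on $\shv$ extends to $\R^d$ by composition with the orthogonal projection.

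We fix $F_0\in C_b^\infty([0,T]\times\R^d)$ and set $b_0:=SF_0$. For a vector field $U$ we define
\[
\shl_0:=\partial_t-\tfrac12\Tr(\Sigma\nabla^2)+\langle b_0,\nabla\rangle,\qquad
\shl U:=\shl_0U+(\dv b_0)U-(\nabla b_0)U .
\]
If $u=\dv U$, a direct computation gives
\begin{equation}\label{divL}
\dv\shl U=\partial_tu-\tfrac12\Tr(\Sigma\nabla^2u)+\dv(b_0u).
\end{equation}

\subsection{A feedback acting away from the zero set}

Our approximate solutions will be close to a positive amplitude times a function $h$ of the following type. The function $\eta$ is the frequency seen by the noise.

\begin{defi}\label{pattern}
Let $K\ge1$. A pair $(\eta,h)$ is a \emph{$K$-pattern} if the following holds.
\begin{enumerate}
\item $\eta:[0,T[\to[1,\infty[$ is smooth and $0\le\eta'\le\eta^{5/2}$.
\item $h$ is regular, $h(t,0)=1$, and $h=\sum_j\varrho_j\cos\theta_j$, where $\varrho_j\ge0$ and $\theta_j$ are smooth and $\sum_j\varrho_j=1$.
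\item At each time $t$, at most three of the functions $\varrho_j(t,\cdot)$ are not identically zero. For those indices, and at every point,
\[
|\nabla\varrho_j|\le K,\qquad|\nabla\theta_j|\le K\eta^{5/2},\qquad|\nabla^2\theta_j|\le K\eta .
\]
Moreover, with $\omega_j:=S^\top\nabla\theta_j/\eta$, the vectors $\pm\omega_j$ have norm at most $K$ and mutual distances at least $1/K$.
\end{enumerate}
A \emph{$K$-weight} is a positive $C^1$ function $\Psi$ on $[0,T[\times\R^d$ such that $|\partial_t\log\Psi|\le K\eta^2$ and $|\nabla\log\Psi|\le K\eta$.
\end{defi}

We fix a smooth $\chi:\R\to[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$.

\begin{prop}\label{stab}
There are positive constants $\delta<1$, $\Lambda$, $\eta_0$, $C_0$, depending only on $K$, $S$ and $F_0$, with the following property. Let $(\eta,h)$ be a $K$-pattern with $\eta(0)\ge\eta_0$, and set
\begin{equation}\label{V}
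V:=\Lambda\eta^2\chi(h/\delta).
\end{equation}
Let $\Psi$ be a $K$-weight and $M\ge0$. If a regular vector-valued function $E$ satisfies
\[
E(0,\cdot)=0,\qquad|\shl_0E+VE|\le M|E|+\Psi ,
\]
then $|E|\le C_0e^{MT}\eta^{-2}\Psi$.
\end{prop}

\begin{proof}
\begin{enumerate}
\item Fix $(t,y)$. Let $(Z_r)_{r\le t}$ be the diffusion started from $Z_t=y$ and run towards decreasing $r$, with generator $\frac12\Tr(\Sigma(r)\nabla^2)-\langle b_0(r,\cdot),\nabla\rangle$. Set $z:=e^{-Mt}|E|$ and $z_\epsilon:=(z^2+\epsilon^2)^{1/2}$. By convexity, $\shl_0z_\epsilon+Vz_\epsilon\le\Psi+\epsilon V$. We apply It\^o's formula and let $\epsilon\to0$. For $s\le t$ this gives
\begin{equation}\label{FK}
z(t,y)\le\E\Big(e^{-\int_s^tV(r,Z_r)dr}z(s,Z_s)+\int_s^t\Psi(r,Z_r)dr\Big).
\end{equation}
Taking $s=0$, we see that $Q:=\sup_{[0,T']\times\R^d}\eta^2z/\Psi$ is finite for each $T'<T$.

From now on $s:=\max(0,t-\eta(t)^{-2})$. If $\eta_0$ is large, then $\eta(r)^2\ge\eta(t)^2/2$ on $[s,t]$. On that interval $\Psi(r,Z_r)\le\Psi(t,y)\exp(K+K\eta(t)|Z_r-y|)$. Hence
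\begin{equation}\label{ratio}
\E\big(\Psi(r,Z_r)^2\big)^{1/2}\le C_1\Psi(t,y),\qquad r\in[s,t],
\end{equation}
where $C_1$ depends only on $K,S,F_0$.

\item We show that $Z$ is rarely close to the zero set of $h$. Suppose $s>0$, and let $r$ belong to the first half of $[s,t]$. Freezing $S$ at time $r$ in the equation of $Z$, we can write
\[
Z_r-y=\eta(r)^{-1}S(r)(G+\epsilon_1)+\epsilon_2 .
\]
Here $G\sim\mathcal N(0,\varsigma I_p)$ with $\varsigma\in[\frac14,1]$, $|\epsilon_1|\le C/\eta(t)$ and $\E|\epsilon_2|^2\le C\eta(t)^{-6}$. Taylor's formula and item 3 of Definition \ref{pattern} give
\begin{equation}\label{freeze}
\E|h(r,Z_r)-q(G)|\le C\eta(t)^{-1/2},\qquad q(g):=\sum_j\varrho_j\cos(\theta_j+\langle\omega_j,g\rangle),
\end{equation}
where $\varrho_j,\theta_j,\omega_j$ are evaluated at $(r,y)$.

The frequencies $\pm\omega_j$ are distinct and $\sum_j\varrho_j=1$. So $q$ is a non-zero analytic function, and $\P(q(G)=0)=0$. The parameters $\varsigma$, $\varrho_j$, $\theta_j$ modulo $2\pi$, and $\omega_j$ range over a compact set depending only on $K$. On that set $\P(|q(G)|\le3\delta)$ is upper semicontinuous and decreases to $0$ with $\delta$. By Dini's theorem the convergence is uniform. Given $\epsilon>0$, \eqref{freeze} therefore allows us to choose $\delta$, and then $\eta_0$, so that
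\[
\P\big(|h(r,Z_r)|\le2\delta\big)\le\epsilon .
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-2\epsilon$ we have $|h(r,Z_r)|>2\delta$ on a set of times of measure at least $\eta(t)^{-2}/4$. On that event $\int_s^tV(r,Z_r)dr\ge\Lambda/8$. Consequently
\begin{equation}\label{kill}
\E\,e^{-2\int_s^tV(r,Z_r)dr}\le2\epsilon+e^{-\Lambda/4}.
\end{equation}

\item We choose $\epsilon$ and $\Lambda$ so that $2C_1(2\epsilon+e^{-\Lambda/4})^{1/2}\le\frac12$. We insert \eqref{ratio} and \eqref{kill} in \eqref{FK}, using the Cauchy--Schwarz inequality. When $s=0$ the first term of \eqref{FK} vanishes. We obtain $Q\le Q/2+C_1$, which is the claim with $C_0=2C_1$.\qedhere
\end{enumerate}
\end{proof}

\subsection{From a flux to a drift}

Let $w(y):=e^{-\eps\langle y\rangle}$ for some $\eps>0$. A function $f$ is called \emph{tame} if $f/w$ is regular. Given a tame vector field $U$, we define its \emph{corrector} $E$ by
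\begin{equation}\label{corr}
\shl E+VE=-\shl U,\qquad E(0,\cdot)=0 .
\end{equation}
The system satisfied by $E/w$ has regular coefficients and a regular source, and it is scalar except for its terms of order zero. So the Feynman--Kac formula provides a tame solution $E$, and no ellipticity is needed. We have $\shl(U+E)=-VE$, and this flux is supported in $\{|h|\ge\delta\}$.

\begin{lem}\label{drift}
Let $(\eta,h)$ be a pattern and $\delta\in\,]0,1[$. Let $\Phi>0$ be such that $\log(\Phi/w)$ is regular and $\int\Phi(t,y)dy\to0$ as $t\to T$. Let $U^\sharp$ and $G$ be tame, set $u:=\dv U^\sharp$, and suppose that
\[
\shl U^\sharp=-SG,\qquad\operatorname{supp}G\subset\{|h|\ge\delta\},\qquad|u/\Phi-h|\le\delta/2 .
\]
Define $F_1:=G/u$ on $\{|h|>\delta/2\}$, and $F_1:=0$ elsewhere and at time $T$. Then $F_1$ is regular and $|F_1|\le2|G|/(\delta\Phi)$. If $F_1$ has linear growth, then $F_0+F_1$ merges two laws of the form described in Theorem \ref{main}.
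\end{lem}

\begin{proof}
On the support of $G$ we have $|u|\ge\delta\Phi/2$. This gives the first assertion, and $F_1u=G$. By \eqref{divL}, $u$ solves the Fokker--Planck equation with drift $S(F_0+F_1)$. That drift is regular. Testing against the smooth solutions of the backward Kolmogorov equation, we see that $u(t)$ is the image of $u(0)$ under the transition kernel, for every $t<T$.

Since $u(0)$ is the divergence of an exponentially decaying field, its integral vanishes. For small $\epsilon>0$, the functions $w/\!\int\! w\pm\epsilon u(0)$ are thus probability densities of the required form. The corresponding marginals differ by $2\epsilon u(t)$. This is not zero for $t<T$, because $h(t,0)=1$. Finally $|u|\le2\Phi$, so the difference tends to $0$ in $L^1$. By continuity of the paths, the terminal laws agree.
\end{proof}

\section{Two constructions}\label{SEx}

\subsection{Non-degenerate noise and a slowly growing drift}

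A drift of size $\gamma$ can increase the logarithm of the frequency of a solution at a rate of order $\gamma^2$. When \eqref{O} fails, this is enough to reach infinite frequency in finite time, but only outside a growing ball. Inside the ball we use an amplitude which increases with $|y|$. Such an amplitude compresses the wave without the help of any large drift.

\begin{proof}[Proof of item 2 of Theorem \ref{main}]
Here $d=p\ge2$, the matrices $S(t)$ are invertible, and we take $F_0=0$. We choose first a small $\eps>0$, and then a large $\kappa_0$ depending on $\eps$. The constants $C$ and $K$ depend on neither of them.
\begin{enumerate}
\item \emph{The frequency.} We average the non-decreasing function $s\mapsto\min\{s^2,\eps^2B(e^{s/20})^2\}$ over $[s-1,s]$ against a fixed smooth kernel. Since \eqref{O} fails, $B$ is unbounded. For large $s$, the resulting smooth function $\lambda_*$ satisfies
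\begin{equation}\label{lam}
1\le\lambda_*(s)\le\min\{s^2,\eps^2B(e^{s/20})^2\},\qquad0\le\lambda_*'(s)\le Cs^2,\qquad\int^\infty\frac{ds}{\lambda_*(s)}<\infty .
\end{equation}
For large $\kappa_0$ we have $\vartheta:=T^{-1}\int_{\log\kappa_0}^\infty ds/\lambda_*(s)\le1$. We define functions of time by
\[
\kappa'=\lambda\kappa,\quad\kappa(0)=\kappa_0,\qquad\lambda:=\vartheta\lambda_*(\log\kappa),\qquad\gamma:=\lambda_*(\log\kappa)^{1/2},
\]
and we set $R:=\kappa^{1/10}$ and $k:=\kappa|S^\top e_1|$. Then $\kappa$ tends to infinity exactly at time $T$. Moreover $1\le\gamma\le\log\kappa$, $\lambda\le\gamma^2$ and $|\lambda'|\le C\log^4\kappa$.

Let $\iota(t):=\int_0^t\gamma\kappa$. It tends to infinity, since $\iota'\ge\kappa'/\log\kappa$. For $n\ge0$ we define $t_n$ by $\iota(t_n)=n$. On the interval $\{|\iota-n|\le1\}$, the functions $\kappa$ and $\gamma$ vary by a factor at most $2$, and
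\begin{equation}\label{life}
|t-t_n|\le C/(\gamma\kappa).
\end{equation}

\item \emph{The waves.} Let $\psi:\R^d\to[0,1]$ be smooth, with $\psi=1$ for $|y|\le1$ and $\psi=0$ for $|y|\ge2$. We set
\[
\phi:=\frac\lambda2\langle\Sigma^{-1}y,y\rangle\,\psi\Big(\frac y{2R}\Big),\qquad
\Phi:=\exp\Big(\phi-\eps\langle y\rangle-\frac12\int_0^tk^2\Big).
\]
Then $|\nabla^j\phi|\le C_j\lambda R^{2-j}$ and $|\partial_t\phi|+|\partial_t\nabla\phi|\le\kappa^{1/4}$. Since $\int_0^tk^2\ge(\kappa^2-\kappa_0^2)/(C\log^2\kappa)$, we have $\int\Phi(t,y)dy\to0$.

The inner wave, indexed by $*$, is given by
\[
\varrho_*:=\psi(y/R),\qquad\bk_*:=\kappa e_1,\qquad\theta_*:=\langle\bk_*,y\rangle .
\]
Let $\zeta\ge0$ be smooth, with support in $]-1,1[$ and $\sum_{n\in\mathbb Z}\zeta(\cdot-n)=1$. For $n\ge0$, let $\bk_n$ be the positive multiple of $e_2$ if $n$ is even, and of $e_1+e_2$ if $n$ is odd, such that $|S(t_n)^\top\bk_n|=k(t_n)$. The outer waves are given by
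\[
\varrho_n:=\zeta(\iota-n)(1-\varrho_*),\qquad\theta_n:=\langle\bk_n,y\rangle+\int_{t_n}^t\langle\Sigma(r)\nabla\phi(r,y),\bk_n\rangle dr .
\]
For $|\iota-n|\le1$, \eqref{life} yields
\begin{equation}\label{mismatch}
|\nabla\theta_n-\bk_n|+|\nabla^2\theta_n|+|\nabla^3\theta_n|+\big||S^\top\nabla\theta_n|-k\big|\le C\gamma .
\end{equation}
We set
\[
h:=\sum_j\varrho_j\cos\theta_j,\qquad U:=\Phi\sum_j\varrho_j\frac{\bk_j}{|\bk_j|^2}\sin\theta_j ,
\]
where $j$ runs over $*,0,1,\dots$. The vectors $e_1,e_2,e_1+e_2$ are pairwise independent. Together with \eqref{mismatch}, this shows that $(\kappa,h)$ is a $K$-pattern. The field $U$ is tame, and
\begin{equation}\label{divU}
|\dv U/\Phi-h|\le\kappa^{-1/2}.
\end{equation}

\item \emph{The residual.} Let $D:=\eps+\gamma(1-\psi(2y/R))$. We claim that
\begin{equation}\label{res}
|\shl U|\le CD\Phi,\qquad|\nabla\shl U|\le C\kappa D\Phi .
\end{equation}
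For each wave $(\varrho,\theta)$ we have
\begin{equation}\label{conj}
\frac{\shl(\Phi\varrho e^{i\theta})}{\Phi e^{i\theta}}=\frac\varrho2\big(|S^\top\nabla\theta|^2-k^2\big)+i\varrho\big(\partial_t\theta-\langle\Sigma\nabla\phi,\nabla\theta\rangle\big)+\partial_t\varrho+\mathfrak r,
\end{equation}
where
\begin{align*}
\mathfrak r:={}&\varrho\Big(\partial_t\phi-\frac{\Tr(\Sigma\nabla^2\Phi)}{2\Phi}+i\eps\big\langle\Sigma\nabla\langle y\rangle,\nabla\theta\big\rangle-\frac i2\Tr(\Sigma\nabla^2\theta)\Big)\\
&-\big\langle\Sigma(\nabla\log\Phi+i\nabla\theta),\nabla\varrho\big\rangle-\frac12\Tr(\Sigma\nabla^2\varrho).
\end{align*}
The bounds of step 2 give $|\mathfrak r|\le C\eps\kappa+C\kappa^{9/10}\le C\eps\kappa$.

On the support of the inner wave, $\Sigma\nabla\phi=\lambda y$. So the first two terms of \eqref{conj} vanish, and the third is $O(\lambda)$. An outer wave is supported in $\{|y|\ge R\}$, where $D\ge\gamma$. By \eqref{mismatch}, its first three terms are $O(\gamma\kappa)$, $O(\lambda R\gamma)$ and $O(\gamma\kappa)$ respectively. In both cases \eqref{conj} is $O(\kappa D)$, and the same bounds show that its gradient is $O(\gamma\kappa)$. Since $|\bk_j|$ is comparable to $\kappa$ and $\bk_*'=\lambda\bk_*$, \eqref{res} follows.

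\item \emph{The drift.} After enlarging $K$, the functions $D\Phi$ and $\kappa D\Phi$ are $K$-weights. Let $\delta$ and $V$ be given by Proposition \ref{stab} with $\eta=\kappa$, and let $E$ be the corrector \eqref{corr}. That proposition gives $|E|\le CD\Phi/\kappa^2$. Next,
\[
(\shl_0+V)\partial_jE=-\partial_j\shl U-(\partial_jV)E,\qquad|\nabla V|\le C\kappa^3 .
\]
A second application gives $|\nabla E|\le CD\Phi/\kappa$. In view of \eqref{divU}, for large $\kappa_0$ Lemma \ref{drift} applies to $U^\sharp:=U+E$ and $G:=S^{-1}VE$. It provides $F_1$ with $|F_1|\le CD$.

It remains to compare $CD$ with $B(|x|)$, where $x=m(t)+e^{ta}y$. If $|y|\le R/2$, then $CD=C\eps$. If $|y|>R/2$, then $|x|\ge\kappa^{1/20}$, and \eqref{lam} gives $CD\le2C\gamma\le2C\eps B(|x|)$. For small $\eps$, both quantities are at most $B(|x|)$. These bounds survive the extension from $\shv$ to $\R^d$, since the projection does not increase the norm.\qedhere
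\end{enumerate}
\end{proof}

\subsection{Degenerate noise and a small smooth drift}

When \eqref{I} fails, the range of $S(t)$ moves. A wave of very high frequency is then hardly damped around the instant at which its wave vector is orthogonal to that range. This allows it to overtake a wave of lower frequency.

\begin{proof}[Proof of item 3 of Theorem \ref{main}]
Let $F_0\in C_b^\infty$ be arbitrary and take $w:=e^{-\langle y\rangle}$. The construction depends on a small parameter $\epsilon>0$, and all constants are independent of it.
\begin{enumerate}
\item \emph{The waves.} Since \eqref{I} fails, there is $\ell\in\R^d$ such that $\sigma^\top\ell=0$ and $e_0:=-\sigma^\top a^\top\ell$ is a unit vector. For $n\ge-2$ we set
\[
t_n:=T-T(1-\epsilon)^n,\qquad\tau_n:=\epsilon(T-t_n),\qquad\bk_n:=\tau_n^{-5/3}e^{t_na^\top}\ell .
\]
We define $\iota(t)$ by $T-t=T(1-\epsilon)^{\iota(t)}$, and we set $\eta(t):=(\epsilon(T-t))^{-2/3}$. Then $0\le\eta'\le\eta^{5/2}$. Wave $n$ is used on
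\[
I_n:=\{t\in[0,T[\ :\ \tfrac23\le\iota(t)-n\le\tfrac73\}.
\]
Since $\sigma^\top e^{-sa^\top}\ell=se_0+O(s^2)$, we have on $I_n$
\begin{equation}\label{scales}
\tau_n=(1+O(\epsilon))\eta^{-3/2},\qquad\iota'=(1+O(\epsilon))\eta^{3/2},\qquad S^\top\bk_n=\eta\big((\iota-n)e_0+O(\epsilon)\big).
\end{equation}
The amplitudes $\alpha_n$ are defined by
\[
\alpha_n'=-\tfrac12|S^\top\bk_n|^2\alpha_n,\qquad\alpha_{-2}(0)=1,\qquad\alpha_{n+1}(t_{n+2})=\alpha_n(t_{n+2}).
\]
Only consecutive intervals $I_n$ meet. On $I_n\cap I_{n+1}$ we have $\iota-n\ge\frac53$, so \eqref{scales} gives
\begin{equation}\label{overtake}
\frac{d}{d\iota}\log\frac{\alpha_{n+1}}{\alpha_n}=\frac{\sqrt\eta}2\big(2(\iota-n)-1+O(\epsilon)\big)\ge\sqrt\eta .
\end{equation}
Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[\frac34,\frac94]$, with support in $]\frac23,\frac73[$. We set
\[
\zeta_n:=\zeta(\iota-n),\quad\alpha:=\sum_n\zeta_n\alpha_n,\quad\Phi:=\alpha w,\quad h:=\sum_n\frac{\zeta_n\alpha_n}{\alpha}\cos\langle\bk_n,y\rangle .
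\]
By \eqref{overtake}, $\alpha_n\le\alpha$ on $I_n$, and
\begin{equation}\label{cut}
\alpha_n\le e^{-\sqrt\eta/5}\alpha\quad\text{on the support of }\zeta_n'.
\end{equation}
By \eqref{scales}, $(\eta,h)$ is a $K$-pattern for some $K$. By \eqref{scales} and \eqref{cut}, $-C\eta^2\le\alpha'/\alpha\le-\eta^2/C$. As $\int_0^T\eta^2=\infty$, we get $\alpha(t)\to0$. For $N\ge0$ we have $N\eta'/(\eta+N^2)\le\eta^2$. So, after enlarging $K$ once, all the functions $\Phi\,(\eta+N^2)^{-N}$ are $K$-weights.

We call a function \emph{negligible} if each of its derivatives in $(t,y)$ is $O(\Phi\eta^{-N})$ for every $N$, with constants independent of $\epsilon$.

\item \emph{An approximate solution.} For a complex vector field $A$ we have
\[
\shl\big(\alpha_nwe^{i\langle\bk_n,y\rangle}A\big)=\alpha_nwe^{i\langle\bk_n,y\rangle}(\partial_tA-\mathcal R_nA),
\]
where $\mathcal R_n$ is a differential operator of order two in $y$. Because $b_0=SF_0$, the vector $\bk_n$ enters $\mathcal R_n$ only through $S^\top\bk_n$. It does so in an affine way, since the quadratic term is cancelled by $\alpha_n'$. Hence, on $I_n$, the derivatives $\partial_t^r\nabla^l$ of the coefficients of $\mathcal R_n$ are $O(\tau_n^{-2/3-r})$. We set
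\[
A_{n,0}:=\frac{\bk_n}{|\bk_n|^2},\qquad A_{n,j+1}(t):=\int_{t_{n+2}}^t(\mathcal R_nA_{n,j})(s)ds .
\]
The length of $I_n$ is $O(\tau_n)$. By induction there are constants $C_{r,j,l}\ge1$ such that
\[
|\partial_t^r\nabla^lA_{n,j}|\le C_{r,j,l}|\bk_n|^{-1}\tau_n^{j/3-r}\quad\text{on }I_n .
\]
Let $J_n$ be the largest integer $J$ such that $J\max_{r,j,l\le J+1}C_{r,j,l}\le\tau_n^{-1/6}$. It depends only on $\tau_n$ and tends to infinity as $\tau_n\to0$. For $A_n:=\sum_{j\le J_n}A_{n,j}$ we get
\[
|\bk_n|\big(|A_n-A_{n,0}|+|\nabla A_n|\big)\le2\tau_n^{1/6},\qquad\partial_tA_n-\mathcal R_nA_n=-\partial_tA_{n,J_n+1}.
\]
Each derivative of $A_n$ is bounded by a constant times a power of $\eta$. Each derivative of $\partial_tA_{n,J_n+1}$ is $O(\eta^{-N})$ for every $N$. Indeed, both facts follow from the choice of $J_n$ once $J_n$ exceeds a threshold depending on $N$ and on the order of the derivative. Below that threshold, $J_n$ and $1/\tau_n$ are bounded. We set
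\[
U:=w\sum_n\zeta_n\alpha_n\operatorname{Im}\big(e^{i\langle\bk_n,y\rangle}A_n\big).
\]
This field is tame. Taking \eqref{cut} into account, $\shl U$ is negligible. Moreover
\begin{equation}\label{divU2}
|\dv U/\Phi-h|\le C\eta^{-1/4}.
\end{equation}

\item \emph{The corrector.} For small $\epsilon$ we have $\eta(0)\ge\eta_0$. Let $\delta$ and $V$ be given by Proposition \ref{stab}, and let $E$ be the corrector \eqref{corr}. Each derivative of $V$ is bounded by a constant times a power of $\eta$. Differentiating \eqref{corr} $l$ times in space, we obtain
\[
|(\shl_0+V)\nabla^lE|\le M_l|\nabla^lE|+|\nabla^l\shl U|+C_l\eta^{N_l}\sum_{j<l}|\nabla^jE| .
\]
We apply Proposition \ref{stab} with the weights $\Phi(\eta+N^2)^{-N}$. By induction on $l$, $\nabla^lE=O(\Phi\eta^{-N})$ for all $l$ and $N$. The time derivatives are then given by \eqref{corr}. So $E$ is negligible.

\item \emph{Bringing the flux into the range of $S$.} We use an algebraic elimination, as in the fictitious control method of \cite{CL}. Let $\mathcal I$ be the class of negligible functions supported in $\{|h|\ge\delta\}$. It contains $VE$. The time derivatives of $S$ are $S^{(j)}=e^{-ta}(-a)^j\sigma$. So Kalman's condition allows us to write $VE=\sum_{j<d}S^{(j)}g_j$ with $g_j\in\mathcal I$. For $j\ge1$ and $g\in\mathcal I$,
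\[
S^{(j)}g=\shl(S^{(j-1)}g)-S^{(j-1)}(\shl_0+\dv b_0)g+S(\nabla F_0)S^{(j-1)}g .
\]
By downward induction on $j$, we obtain $VE=SG+\shl H$ with $G,H\in\mathcal I$. Then $U^\sharp:=U+E+H$ satisfies $\shl U^\sharp=-SG$.

By \eqref{divU2}, Lemma \ref{drift} applies for small $\epsilon$. Each derivative of $u=\dv U^\sharp$ is $O(\Phi\eta^{N})$ for some $N$, and $|u|\ge\delta\Phi/2$ on the support of $G$. Hence each derivative of $F_1=G/u$ is $O(\eta^{-N})$ for every $N$. It follows that $F_1\in C_b^\infty([0,T]\times\R^d)$. Since $\eta\ge(\epsilon T)^{-2/3}$, $F_1$ tends to $0$ in that space as $\epsilon\to0$. As $F_0+F_1$ merges two laws, the proof is complete.\qedhere
\end{enumerate}
\end{proof}

\section{Time reversal and stochastic control}\label{SControl}

We recall two sets of conditions under which the time reversal of a solution $X$ of \eqref{SDE} is a weak solution of \eqref{MK}, with $\nu$ the law of $X_T$.
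\begin{enumerate}
\item[(a)] The matrix $\sigma$ is invertible, the law of $X_0$ has finite entropy and finite second moment, and $\E\int_0^T|b(t,X_t)|^2dt<\infty$; see \cite{Fol,CCGL}.
\item[(b)] The drift is Lipschitz in space with linear growth, uniformly in time, and the marginal laws have a density which is smooth on $[0,T]\times\R^d$; see \cite[Theorem 2.1]{HP}.
\end{enumerate}

\begin{corro}\label{cMK}
Suppose that $\shv=\R^d$. Let $F$ be one of the functions constructed for item 2 or item 3 of Theorem \ref{main}. There is a law $\nu$ for which \eqref{MK} has a continuum of weak solutions, whose marginals are pairwise distinct at every time $t\in\,]0,T[$.
\end{corro}

\begin{proof}
Let $\mu^\pm$ be the merged laws. The solutions of \eqref{SDE} with initial laws $s\mu^++(1-s)\mu^-$, $s\in[0,1]$, have the same terminal law $\nu$. Their marginals are distinct before $T$. In item 2, $\sigma$ is invertible, and (a) holds because $b$ has linear growth and the initial densities are comparable to $w$. In item 3, the coefficients of \eqref{frame} belong to $C_b^\infty([0,T]\times\R^d)$ and the initial densities belong to $wC_b^\infty$. The Feynman--Kac formula then shows that the marginal densities are smooth up to time $T$, so (b) holds.
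\end{proof}

In the control problems of \cite[Section 4]{IOR}, the control set is compact and the noise is non-degenerate. The controlled drift $b(t,x,\alpha)$ is continuous, and Lipschitz in $x$. The costs $f,g$ are continuous with polynomial growth. The value function is $C^1$ in space, with a gradient of polynomial growth, and the Hamiltonian is minimized by a Borel feedback $\alpha^*$. The ideal backward grid would reverse the diffusion with drift $b^*(t,x)=b(t,x,\alpha^*(t,x))$.

\begin{corro}
\begin{enumerate}
\item Suppose that $\sigma$ is constant and invertible. Suppose that $|b(t,x,\alpha)-a(t)x-c(t)|\le B(|x|)$, where $a,c$ are bounded Borel functions and $B$ satisfies Assumption \ref{ass2} and \eqref{O}. Then, for every Borel feedback, the law of the controlled diffusion is determined by its terminal law.
\item For $d\ge2$ and $\sigma=I_d$, there is a control problem with the properties listed above, whose optimal feedback is unique on $[0,T[\times\R^d$, and whose optimal drift merges two laws.
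\end{enumerate}
\end{corro}

\begin{proof}
Item 1 follows from Theorem \ref{main} and Remark \ref{timedep}. For item 2, let $F$ be given by item 2 of Theorem \ref{main}, with $a=0$, $c=0$ and $B(r)=(1+r^2)^{1/2}$. We take the closed unit ball as control set, and
\[
b(t,x,\alpha):=\langle x\rangle\alpha,\qquad f(t,x,\alpha):=(T-t)\Big|\alpha-\frac{F(t,x)}{\langle x\rangle}\Big|^2,\qquad g:=0 .
\]
The function $f$ is bounded, and it is continuous up to $t=T$. The value function is $0$. For $t<T$ the only minimizer of the Hamiltonian is $\alpha^*=F/\langle x\rangle$, so $b^*=F$.
\end{proof}

\begin{rem}
In the model of thermostatic loads of \cite[Section 6]{IOR}, the noise is constant and non-degenerate, and the drift is affine up to a bounded control term. Item 1 applies. For that model the ideal backward grid is therefore unique in law, whenever the prescribed terminal law can be reached.
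\end{rem}

\section{Appendix}

\begin{lem}\label{L2}
Let $\Sigma$ be as in Proposition \ref{uniq}, and let $b$ be Borel with linear growth. Let $\bu$ be a weakly continuous probability-valued solution of \eqref{FPp}. Then $\bu(t)$ has a density for $t>0$. For all $\eps>0$ and $t_0\in\,]0,T]$, the functions $e^{-\eps\langle\cdot\rangle}\bu(t)$, $t\in[t_0,T]$, are bounded in $L^2$.
\end{lem}

\begin{proof}
Let $g_{s,t}$ be the centred Gaussian density with covariance $\int_s^t\Sigma$. Since $b$ has linear growth, Schwartz functions are admissible test functions in \eqref{FPp}. This gives
\begin{equation}\label{Duh}
\bu(t)=g_{s,t}*\bu(s)-\sum_j\int_s^t\partial_jg_{r,t}*(b_j\bu)(r)\,dr .
\end{equation}
For $q\ge1$, consider the property that $e^{-\eps\langle\cdot\rangle}\bu(t)$ is bounded in $L^q$ on $[t_0,T]$, for all $\eps,t_0>0$. It holds for $q=1$, with the total variation norm. If it holds for $q$, it also holds for $b\bu$ in place of $\bu$.

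Let $1/q'=1/q-1/(2p)$. We use $e^{-\eps\langle y\rangle}\le e^{\eps|y-z|}e^{-\eps\langle z\rangle}$ and Young's inequality. Convolution with $g_{r,t}$ maps weighted $L^q$ to weighted $L^{q'}$ with norm at most $C(t-r)^{-1/4}$. For $\partial_jg_{r,t}$ the norm is at most $C(t-r)^{-3/4}$, which is integrable. By \eqref{Duh} with $s=t_0/2$, the property passes from $q$ to $q'$. After $p$ steps we reach $q=2$.
\end{proof}

\end{document}
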